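\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathtt{Regret}}

\title{\bf Efficient Reinforcement Learning with Delayed Observations:\\ A Short Regret Proof by Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent often has to act before it has seen the current state. \citet{chen2023} stated a regret bound of $\tilde{O}((H\wedge D)^{5/2}\sqrt{H^3SAK})$ for optimistic value iteration in this setting, with $S$ states, $A$ actions, horizon $H$, $K$ episodes and delays below $D$. We give a short analysis of their algorithm whose only probabilistic inequalities are those of Hoeffding and Markov. The regret telescopes in the estimated model, and one likelihood ratio carries the result to the true model. For time-homogeneous dynamics we obtain their bound for every $D$, with the exponent $5/2$ lowered to $1$. For time-inhomogeneous dynamics we obtain it for $D\gtrsim H^{1/4}$, and we show that it is false for their algorithm when $D=o(H^{1/4})$. There a smaller bonus restores the bound up to a factor $\sqrt{\log (eH)}$.
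\end{abstract}

\section{Introduction}

When state observations travel over a slow channel, an agent must choose each action from an old state and the actions taken since. The number of such histories is exponential in the delay. The main theorem of \citet[Theorem 4.1]{chen2023} says that learning is nevertheless statistically efficient. Write $m=H\wedge D$ and $\iota=\log(SAHK/\gamma)$. The theorem states that, with probability $1-\gamma$, optimistic value iteration on an augmented Markov decision process (MDP) satisfies
\begin{equation}\label{eq:target}
\Reg(K)\le C\left(m^{5/2}\sqrt{H^3SAK\iota}+H^4S^2A\iota^2\right).
\end{equation}

\paragraph{Why existing proofs are long}
The algorithm plans with an estimated kernel $\hat P$ and is evaluated under the true kernel $P$. Unrolling its value function $V^k$ along the true trajectory leaves the correction term $(\hat P-P)(V^k-V^*)$, in which both factors depend on the data. A crude bound on this term loses a factor $\sqrt S$. The standard remedy \citep{azar2017} applies Bernstein's inequality to each transition probability, absorbs the result into a recursion with ratio $1+O(1/H)$, and controls the remainder by Azuma's inequality. With delays, the correction term splits further according to whether an observation arrives and whether the horizon has passed.

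\paragraph{Our results}
We unroll in the \emph{estimated} model, where the correction term does not arise. We then change measure once, for all $K$ episodes together. This costs only a lower-order term, because the add-one estimator gives every data sequence nearly as much probability as the true model does. The consequences are as follows.

\noindent $\bullet$ For the algorithm of \citet{chen2023}, we prove \eqref{eq:target} for all $D$ in time-homogeneous MDPs, and for $D\ge H^{1/4}$ in time-inhomogeneous MDPs (Theorem~\ref{thm:main}). Both terms of our bound are at most those in \eqref{eq:target}, up to constants.

\noindent $\bullet$ The restriction on $D$ cannot be dropped. In time-inhomogeneous MDPs, the algorithm violates \eqref{eq:target} when $D=o(H^{1/4})$ (Proposition~\ref{prop:lower}). Thus Theorem~\ref{thm:main} proves the original statement in the whole range of $(H,D)$ in which it is true.

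\noindent $\bullet$ After a change of bonus, the same method gives $\tilde O(m\sqrt{H^3SAK})$ regret in time-inhomogeneous MDPs for all $D$ (Theorem~\ref{thm:damped}).

\subsection{Related Work}

Augmenting the state by the pending actions is classical \citep{katsikopoulos2003,walsh2007}. The augmented MDP with past rewards, the algorithm, and the union bound over augmented states that we use are due to \citet{chen2023}. The optimism induction and the final counting argument are standard \citep{azar2017}, as is writing the regret as a sum of action gaps \citep{kakade2002}.

The closest later work is \citet{lee2026}. They run the variance-based algorithm of \citet{zhang2021} on an augmented MDP and analyze it through a general theory of partially known dynamics. For time-homogeneous MDPs they obtain the minimax rate $\tilde O(H\sqrt{DSAK})$. This is sharper than \eqref{eq:target}, and we do not recover it.

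Our tools also have precedents. \citet{menard2021} propagate error bounds through the empirical model. \citet{foster2021} and \citet{levy2022} compare expectations under estimated and true dynamics multiplicatively, using Hellinger distance and log-loss. Lemma~\ref{lem:transfer} is a comparison of this kind, proved with betting martingales \citep{shafer2019}. Lemma~\ref{lem:laplace} is the classical guarantee for Laplace's rule \citep[Chapter 9]{cesa2006}, adapted to batched updates. In Theorem~\ref{thm:damped}, the $1/n$ decay of the bonus and the idea of correcting $V^*$ by a quadratic come from the quasi-optimism of \citet{lee2025}. Our contribution is to combine these tools so that the correction term and its recursion disappear.

\subsection{MDP Preliminaries}

An episodic MDP has $S$ states, $A\ge2$ actions, horizon $H$, and unknown transition kernels $p_t$. As in \citet{chen2023}, the rewards $r_t(s,a)$ are known. We normalize them to $[0,1]$.

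\noindent{\bf Notation}: We write $\wedge$ and $\vee$ for minimum and maximum, $a_{i:j}=(a_i,\dots,a_j)$, and $qf$ for the mean of $f$ under a distribution $q$. Throughout, $m=H\wedge D$, $\iota=\log(SAHK/\gamma)$ and $L=4m\iota$. The constant $C$ and the constants in $O(\cdot)$ depend only on the bonus constant $c$ below.

\section{Problem Formulation}

The state $s_t$ reaches the agent at time $t+d_t$, where $d_1=0$ and $d_{t+1}=d_t+\Delta_t$. An initial delay, as in the constant-delay model, is represented by prepending a dummy start state.

\begin{assumption}\label{ass:delay}
Given the past and $(s_t,a_t)$, the next state $s_{t+1}\sim p_t(\cdot|s_t,a_t)$ and the increment $\Delta_t\sim\mathcal D_t(s_t,a_t)$ are independent. The law $\mathcal D_t(s,a)$ on $\{0,1,\dots\}$ is unknown. For a known $D\in\{1,2,\dots,\infty\}$, we have $d_t\le D-1$ for all $t\le H$.
\end{assumption}

A policy is \emph{executable} if it chooses $a_h$ from the information received by time $h$. All states and increments are revealed when the episode ends. The initial states $s_1^k$ may depend arbitrarily on earlier episodes. With $V^\pi_1$ the expected total reward of $\pi$,
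\[
\Reg(K)=\sum_{k=1}^K\Big(\max_{\pi\ \rm executable}V_1^\pi(s_1^k)-V_1^{\pi^k}(s_1^k)\Big).
\]

We index the unknown distributions by \emph{labels}. At step $t$, the episode draws from the \emph{delay labels} $(t,s_t,a_t,\delta)$ for $\delta=0,\dots,\Delta_t\wedge(m-1)$, with outcomes $\one\{\Delta_t=\delta\}$. It then draws from the \emph{state label} $(t,s_t,a_t)$, with outcome $s_{t+1}$. Given all earlier draws, a draw from a label $z$ has a fixed law $q_z$ on $J_z\in\{2,S\}$ outcomes. For a delay label, $q_z(1)$ is the probability of $\Delta_t=\delta$ given $\Delta_t\ge\delta$, taken to be $1$ if the latter event is impossible. The list of all draws in an episode is its \emph{record} $\omega$.

The model just described is \emph{time-inhomogeneous}, and for it we set $\kappa=1$. In the \emph{time-homogeneous} model, $p_t$ and $\mathcal D_t$ do not depend on $t$. There we delete $t$ from the labels, so that counts are pooled, and set $\kappa=H$. In both models there are $HSA/\kappa$ state labels and $mHSA/\kappa$ delay labels, and each is drawn at most $\kappa$ times per episode.

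\section{Construction of the Augmented MDP}

An augmented state is a tuple
\[
\tau=(h,t,\delta,s_t,a_{t:(h-1)\wedge H}),\qquad 1\le t\le H,\quad 0\le\delta\le h-t\le m-1 .
\]
It means that at time $h$ the latest observation is $s_t$, received $\delta$ steps ago. The initial state is $\tau_1=(1,1,0,s_1,\emptyset)$. The action $a$ is appended as $a_h$ if $h\le H$ and is ignored otherwise. There are at most $H^3SA^m$ pairs $(\tau,a)$. Each determines the labels and the reward
\[
z=(t,s_t,a_t),\qquad z'=(t,s_t,a_t,\delta),\qquad r(\tau,a)=r_t(s_t,a_t)\one\{\delta=0\}.
\]
The successor is $\tau^{s}=(h+1,t+1,0,s,a_{t+1:h\wedge H})$ if an observation $s$ arrives, and $\tau^{\rm wait}=(h+1,t,\delta+1,s_t,a_{t:h})$ otherwise. The transition operator is
\begin{equation}\label{eq:kernel}
(PV)(\tau,a)=\theta\sum_{s}q_z(s)V(\tau^{s})+(1-\theta)V(\tau^{\rm wait}).
\end{equation}
Here $\theta=q_{z'}(1)$, except that the arrival is \emph{forced}, with $\theta=1$, if $h\ge H$ or $h-t=m-1$. The process stops at $t=H+1$, where all value functions vanish. Each wait increases $h-t$, so a path has $H$ steps with $\delta=0$ and fewer than $m$ other steps.

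This MDP reads the record in order, skipping the delay draws left over at a forced arrival. Up to time $H$ it reproduces what the agent sees: an arrival forced at a step $h<H$ has $h-t=D-1$, and so occurs anyway by Assumption~\ref{ass:delay}. It also collects each reward $r_t(s_t,a_t)$ exactly once. Hence its policies are executable, and the best executable value is $V^*(\tau_1)$, where $V^*,Q^*\in[0,H]$ are its optimal value functions.

Any other family of laws $(q'_z)$ defines a kernel $P'$ by \eqref{eq:kernel}, with the same forced arrivals. Given $s_1$ and a deterministic policy, each label in a record is determined by the earlier outcomes. So $(q'_z)$ also defines a law on records,
\begin{equation}\label{eq:record}
\mu'(\omega)=\prod_{\text{draws }(z,y)\text{ in }\omega}q'_z(y),
\end{equation}
under which the augmented path has transition kernel $P'$.

\section{RL with Delayed Observations and Regret Analysis}\label{sec:regret}

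Algorithm~\ref{alg:ovi} is the algorithm of \citet{chen2023} in our notation. For a constant $c\ge6$, its bonus is built from
\begin{equation}\label{eq:beta}
\beta(n)=cH\sqrt{\frac{m\iota}{n\vee1}}.
\end{equation}

\begin{algorithm}[h]
\caption{Optimistic value iteration with delayed observations}\label{alg:ovi}
\begin{algorithmic}[1]
\FOR{episode $k=1,\dots,K$}
\STATE Let $N(z)$ count the draws from label $z$ in earlier episodes, and $N(z,y)$ those with outcome $y$.
\STATE Set $\hat q_z(y)=N(z,y)/N(z)$, with $\hat q_z$ arbitrary if $N(z)=0$. Let $\hat P$ be the resulting kernel.
\STATE Set $b(\tau,a)=\beta(N(z))+\beta(N(z'))$, where $z,z'$ are the labels of $(\tau,a)$.
\STATE Compute $Q^k=H\wedge(r+b+\hat PV^k)$ and $V^k=\max_aQ^k(\cdot,a)$ backward in $h$.
\STATE Execute a deterministic greedy policy $\pi^k$ and receive the record $\omega_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

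One convention needs comment. Our $N(z')$ counts the visits with $\Delta_t\ge\delta$, as in \citet{lee2026}. This is the sample size of the original estimator and the count that the original proof needs. The original pseudocode puts the number of visits with $\Delta_t=\delta$ in the bonus. We treat this as a misprint, since a worthless action with $\Delta_t\equiv1$ would then keep a zero count, and the value $H$, forever.

\subsection{Regret Bound}

\begin{theorem}[Regret bound for delayed MDPs]\label{thm:main}
Under Assumption~\ref{ass:delay}, for any $\gamma\in(0,1)$, Algorithm~\ref{alg:ovi} satisfies, with probability at least $1-\gamma$,
\[
\Reg(K)\le C\left(\sqrt{\frac{m(H+m^2)}{\kappa}}\,\sqrt{H^3SAK\iota}+H^3SA(S+m)\iota\right).
\]
In particular, \eqref{eq:target} holds in the time-homogeneous model for every $D$, and in the time-inhomogeneous model for $D\ge H^{1/4}$.
\end{theorem}

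Appendix~\ref{pf:main} contains the proof.

\paragraph{Dependence on the delay}
The factor $\sqrt{m(H+m^2)/\kappa}$ is at most $\sqrt2\,m$ when $\kappa=H$, and at most $\sqrt2\,m^{5/2}$ when $\kappa=1$ and $m^4\ge H$. Also $H^3SA(S+m)\iota\le3H^4S^2A\iota^2$. This gives the last sentence of the theorem. For unbounded delays and $\kappa=1$, the leading term improves from $H^4\sqrt{SAK\iota}$ to $H^3\sqrt{SAK\iota}$.

\paragraph{Proof sketch}
The regret of an episode is the expected sum of the gaps $V^*-Q^*$ along its path. In its own model, a greedy planner pays no more in gaps than twice what it collects in bonuses. This survives add-one smoothing of the model at a small cost. Over the whole run, the true likelihood exceeds the smoothed one by at most a factor $e^R$, where $R$ is logarithmic in $K$. Since gaps and bonuses are nonnegative, the comparison transfers to the true model with a factor $3$ and an additive term $O(H^2R)$. It remains to sum the bonuses.

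\subsection{A Lower Bound for Short Delays}

\citet{chen2023} formulate their theorem for the time-inhomogeneous model. However, their proof bounds the sum of $N^{-1/2}$ over all visits by $O(\sqrt{HSAK})$, which is the bound for pooled counts. \citet{lee2026} quote the result as a time-homogeneous one. With separate counts for each $t$, the sum can be of order $H\sqrt{SAK}$, and the algorithm does incur this loss.

\begin{proposition}\label{prop:lower}
Fix $H\ge3$, $D\le H$ and $\gamma\in(0,1)$. For all large $K$, there is a deterministic time-inhomogeneous instance with $S=1$, $A=2$ and $\max_{t\le H}d_t=D-1$ on which Algorithm~\ref{alg:ovi} has
\[
\Reg(K)\ge\frac{c}{12}H^2\sqrt{DK\iota}.
\]
\end{proposition}

Appendix~\ref{pf:lower} contains the proof. For large $K$, the ratio of this lower bound to the right side of \eqref{eq:target} is of order $\sqrt H/D^2$. So no constant $C$ makes \eqref{eq:target} true when $D=o(H^{1/4})$.

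\subsection{A Smaller Bonus for Short Delays}

The loss in Proposition~\ref{prop:lower} comes from exploring too much. It is repaired by letting the bonus decay faster at large counts.

\begin{theorem}\label{thm:damped}
Let $\ell=\log(eH)$, $Z=mHSA/\kappa$ and $n_0=K/(Z\ell)$. Run Algorithm~\ref{alg:ovi} with $\beta(n)$ replaced by $\bar\beta(n)=\beta(n)\big(1\wedge\sqrt{n_0/(n\vee1)}\big)$. Under Assumption~\ref{ass:delay}, with probability at least $1-\gamma$,
\[
\Reg(K)\le C\left(m\sqrt{\frac{\ell}{\kappa}}\,\sqrt{H^3SAK\iota}+H^3SA(S+m)\iota\right).
\]
\end{theorem}

Appendix~\ref{pf:damped} contains the proof, which also uses Bernstein's inequality for a fixed function. For $\kappa=1$, the theorem gives \eqref{eq:target} whenever $m^3\ge\ell$. For smaller $m$, it gives \eqref{eq:target} up to a factor of at most $\sqrt\ell$, which we do not remove.

\section{Conclusion}

The regret of optimistic value iteration with delayed observations can be bounded by telescoping in the estimated model and changing measure once. The delays enter the analysis only through the number of augmented states, the number of labels and the length of a path. The argument proves the theorem of \citet{chen2023} wherever it holds, and a smaller bonus recovers its rate up to $\sqrt{\log(eH)}$ elsewhere.

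\appendix

\section{Omitted Proofs in Section~\ref{sec:regret}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

For the analysis only, define in episode $k$ the add-one estimates
\[
\tilde q_z(y)=\frac{N(z,y)+1}{N(z)+J_z},
\]
and let $\tilde P$ be their kernel. Let $\mu_k$ and $\tilde\mu_k$ be the laws \eqref{eq:record} of the record under $q$ and $\tilde q$, for the policy $\pi^k$ started at $s_1^k$. Write $\EE_k$ and $\tE_k$ for the corresponding expectations.

For a pair $(\tau,a)$ with labels $z,z'$, put $n=N(z')\vee1$. Since $N(z)\ge N(z')$, we have $b\le2\beta(n)$. Each $\tilde q_z$ mixes $\hat q_z$ with the uniform law, giving the latter weight $J_z/(N(z)+J_z)$. So $\hat P$ and $\tilde P$ differ at $(\tau,a)$ by at most $(S+2)/n\le 3S/n$ in total variation, and
\begin{equation}\label{eq:smooth}
2b+\hat PW\le4\beta(n)+6HS/n+\tilde PW\qquad\text{whenever }|W|\le H.
\end{equation}
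Define
\[
g(\tau,a)=V^*(\tau)-Q^*(\tau,a),\qquad u_k(\tau,a)=2H\wedge\big(4\beta(n)+6HS/n\big).
\]
Let $G_k(\omega)$ and $U_k(\omega)$ be the sums of $g$ and $u_k$ along the path that $\pi^k$ follows on the record $\omega$. Both lie in $[0,4H^2]$. As $g=V^*-r-PV^*$ telescopes under $P$, we have $\Reg(K)=\sum_k\EE_kG_k$.

\paragraph{Regret in the estimated model}

\begin{lemma}\label{lem:plan}
With probability at least $1-\gamma/2$, we have $\tE_kG_k\le\tE_kU_k$ for all $k$.
\end{lemma}

\begin{proof}
Fix $(\tau,a)$ and let $f(s)=V^*(\tau^s)$. By \eqref{eq:kernel},
\[
|(\hat P-P)V^*|\le|(\hat q_z-q_z)f|+H|\hat q_{z'}(1)-q_{z'}(1)|.
\]
The successive outcomes of each label may be read from an i.i.d.\ sequence sampled in advance. For each sample size $j\le HK$, Hoeffding's inequality bounds each term on the right by $\beta(j)$, except with probability $2e^{-L}$. The case $j=0$ is trivial. Since $A\ge2$, the total failure probability is at most
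\begin{equation}\label{eq:union}
4\cdot H^3SA^m\cdot HK\cdot e^{-L}\le\gamma/2 .
\end{equation}
Otherwise $|(\hat P-P)V^*|\le b$ at all pairs in all episodes. With $W=V^k-V^*$, the definition of $Q^k$ then gives
\[
0\wedge\hat PW\ \le\ Q^k-Q^*\ \le\ H\wedge(2b+\hat PW).
\]
The left inequality yields $W\ge0$ by backward induction. At $a=\pi^k(\tau)$, the middle term equals $W+g$. So the right inequality, \eqref{eq:smooth} and $\tilde PW\ge0$ give
\begin{equation}\label{eq:drift}
W(\tau)+g(\tau,a)\le u_k(\tau,a)+(\tilde PW)(\tau,a).
\end{equation}
Summing along the path under $\tilde\mu_k$ gives $W(\tau_1)+\tE_kG_k\le\tE_kU_k$.
\end{proof}

\paragraph{Change of measure}

\begin{lemma}\label{lem:laplace}
Almost surely, $\prod_{k=1}^K\tilde\mu_k(\omega_k)/\mu_k(\omega_k)\ge e^{-R}$, where $R=HSA(S+2m)\iota$.
\end{lemma}

\begin{proof}
By \eqref{eq:record}, the product splits over labels. Consider a label $z$ with $J$ outcomes that is drawn $n\le HK$ times in the run, $n_y$ times with outcome $y$. At its $i$-th draw, the denominator of $\tilde q_z$ is at most $i-1+J$. So the denominators multiply to at most $n!\binom{n+J-1}{J-1}\le n!\,(n+1)^{J}$. At the $j$-th occurrence of $y$, the numerator is at least $1\vee(j-\kappa+1)$. So the numerators for $y$ multiply to at least $n_y!/(n+1)^{\kappa-1}$. The smoothed probabilities of the $n$ draws therefore have product at least
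\[
(n+1)^{-\kappa J}\,\frac{\prod_yn_y!}{n!}\ \ge\ (n+1)^{-\kappa J}\prod_yq_z(y)^{n_y},
\]
because a multinomial probability is at most $1$. Finally, $\log(n+1)\le\iota$ and $\sum_z\kappa J_z=HSA(S+2m)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $G_k,U_k$ be any functions from records to $[0,B]$ that are determined at the start of episode $k$. With probability at least $1-\gamma/2$, if $\tE_kG_k\le\tE_kU_k$ for all $k$, then
\[
\sum_{k}\EE_kG_k\le3\sum_{k}U_k(\omega_k)+3B\big(R+2\log(4/\gamma)\big).
\]
\end{lemma}

\begin{proof}
Rescale so that $B=1$. Evaluating functions at $\omega_k$, set
\[
X_k=\frac{\tilde\mu_k}{\mu_k}\Big(1+\frac{G_k-U_k}{2}\Big)\one\{\tE_kG_k\le\tE_kU_k\},
\qquad
Y_k=\frac{\exp(\EE_kG_k/3)}{1+G_k/2}.
\]
Both are nonnegative. We have $\EE_kX_k\le1$ by construction, and $\EE_kY_k\le1$ because $1/(1+x/2)\le1-x/3$ on $[0,1]$. By Markov's inequality, $\prod_kX_k$ and $\prod_kY_k$ are both at most $4/\gamma$ with probability at least $1-\gamma/2$. Moreover,
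\[
\frac{1+(G_k-U_k)/2}{1+G_k/2}\ge1-\frac{U_k}{2}\ge e^{-U_k}.
\]
If all the indicators equal $1$, Lemma~\ref{lem:laplace} therefore gives
\[
(4/\gamma)^2\ge\prod_kX_kY_k\ge\exp\Big(-R+\frac13\sum_k\EE_kG_k-\sum_kU_k(\omega_k)\Big).\qedhere
\]
\end{proof}

\paragraph{Summation of the bonuses}
By Lemmas~\ref{lem:plan} and~\ref{lem:transfer}, with probability at least $1-\gamma$ we have $\Reg(K)\le3\sum_kU_k(\omega_k)+O(H^2R)$.

Charge each step of each realized path to its delay label $z'$, and let $M_{z'}\le HK$ be the total number of charges to $z'$. Different charges are different draws, so $N(z')\ge i-\kappa$ at the $i$-th charge. The first $2\kappa$ charges each have $u_k\le2H$, and each later one has $u_k\le4\beta(i/2)+12HS/i$. Over the $mHSA/\kappa$ delay labels, the terms without $\beta$ total $O(mH^2S^2A\iota)=O(H^2R)$. Hence
\begin{equation}\label{eq:master}
\Reg(K)\le12\sum_{z'}\sum_{i=1}^{M_{z'}}\beta(i/2)+O\big(H^3SA(S+m)\iota\big).
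\end{equation}
The inner sum is at most $3cH\sqrt{m\iota M_{z'}}$. The $HSA/\kappa$ labels with $\delta=0$ receive $HK$ charges in total, and the others receive at most $mK$. Cauchy--Schwarz on each group gives
\[
\sum_{z'}\sqrt{M_{z'}}\le\sqrt{\frac{HSA}{\kappa}\,HK}+\sqrt{\frac{mHSA}{\kappa}\,mK}=(\sqrt H+m)\sqrt{\frac{HSAK}{\kappa}}.
\]
Substituting in \eqref{eq:master} proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}

Take one state and two actions. Let $\Delta_{H-1}=D-1$ and let all other increments be $0$. At steps $t\le H-2$, action $1$ earns $\epsilon=2\beta(K)$. All other rewards are $0$. Take $K$ large enough that $\epsilon\le1/2$.

Call an episode \emph{clipped} if $V^k=H$ somewhere on its path. The bonuses on such a path sum to at least $H/2$. Indeed, if a label on the path has count zero, its bonus is at least $H$. If not, then $\hat P=P$ along the path, so $V^k$ is at most the sum of $r+b$ over the path, and the rewards sum to at most $H/2$. The $i$-th visit to a delay label has bonus at most $2\beta(i-1)$, which tends to zero fast enough that the bonuses of the whole run sum to $o(K)$. So there are $o(K)$ clipped episodes.

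Fix $t\le H-2$, and suppose action $2$ is played at most $K/8$ times at step $t$. For large $K$, one of the last $K/4$ episodes is unclipped and plays action $1$ at step $t$. In that episode both actions have $Q^k<H$ at step $t$. So both have been tried, and they have the same successor under $\hat P$. Action $1$ has count at least $K/2$ and action $2$ has count at most $K/8$. The greedy choice then implies
\[
\epsilon\ge2\beta(K/8)-2\beta(K/2)=\sqrt2\,\epsilon,
\]
a contradiction. Hence $\Reg(K)\ge(H-2)K\epsilon/8\ge\frac{c}{12}H^2\sqrt{DK\iota}$. \qed

\subsection{Proof of Theorem~\ref{thm:damped}}\label{pf:damped}

Use the notation of Appendix~\ref{pf:main} with $\bar\beta$ in place of $\beta$. Set $\lambda=\sqrt{L/n_0}/H$. Then $\lambda H^2K=H\sqrt{LZK\ell}$ has the order of the claimed leading term. If $\lambda H>1/2$, the trivial bound $\Reg(K)\le HK$ suffices. So assume $\lambda H\le1/2$, and define on $[0,H]$
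\[
\phi_\pm(v)=v\pm\lambda v(2H-v).
\]
These functions vanish at $0$ and differ from $v$ by at most $\lambda H^2\le H/2$. The slope of $\phi_-$ lies in $[0,1]$, and that of $\phi_+$ lies in $[1,2]$.

\paragraph{Concentration}
Let $f$ be a fixed function with values in $[0,H]$ and variance $\sigma^2$ under a law $q$. Let $\hat q$ be the empirical law of $j\ge1$ samples from $q$. We have the identity $q\phi_\pm(f)=\phi_\pm(qf)\mp\lambda\sigma^2$. Also, $\phi_\pm(f)$ has variance at most $4\sigma^2$ and lies in an interval of length $2H\le1/\lambda$. By Lemma~\ref{lem:conc}, for each sign, with probability at least $1-e^{-L}$,
\[
\pm\big(\hat q\phi_\pm(f)-\phi_\pm(qf)\big)
\le\min\Big\{H\sqrt{\frac{2L}{j}},\ \sqrt{\frac{8\sigma^2L}{j}}+\frac{L}{\lambda j}\Big\}-\lambda\sigma^2
\le3\min\Big\{H\sqrt{\frac Lj},\ \frac{L}{\lambda j}\Big\}\le\bar\beta(j).
\]
For $j=0$, the left side is at most $2H\le\bar\beta(0)$.

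For each $(\tau,a)$, apply this to the state label with $f(s)=V^*(\tau^s)$. Unless the arrival is forced, apply it also to the delay label with $f'(1)=q_zf$ and $f'(0)=V^*(\tau^{\rm wait})$, for which $q_{z'}f'=PV^*$. Chain the two bounds in \eqref{eq:kernel}. By the union bound \eqref{eq:union}, with probability at least $1-\gamma/2$, at all pairs in all episodes,
\begin{equation}\label{eq:bent}
\hat P\phi_-(V^*)\ge\phi_-(PV^*)-b,\qquad\hat P\phi_+(V^*)\le\phi_+(PV^*)+b.
\end{equation}

\paragraph{Regret in the estimated model}
Backward induction gives $V^k\ge\phi_-(V^*)$. Indeed, $H\ge\phi_-(Q^*)$, and the induction hypothesis, \eqref{eq:bent} and the slope of $\phi_-$ give
\[
r+b+\hat PV^k\ge r+\phi_-(PV^*)\ge\phi_-(Q^*).
\]
So $W=V^k-\phi_+(V^*)$ lies in $[-2\lambda H^2,H]\subseteq[-H,H]$. Since $V^*=g+r+PV^*$, the slope of $\phi_+$ gives $\phi_+(V^*)\ge g+r+\phi_+(PV^*)$. At $a=\pi^k(\tau)$, we deduce from \eqref{eq:bent} that
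\[
W+g\le Q^k-r-\phi_+(PV^*)\le H\wedge(2b+\hat PW).
\]
Together with \eqref{eq:smooth} and $\tilde PW\ge-H$, this gives \eqref{eq:drift}. Telescoping yields $\tE_kG_k\le\tE_kU_k+2\lambda H^2$.

\paragraph{Summation of the bonuses}
Apply Lemma~\ref{lem:transfer} to $G_k$ and $U_k+2\lambda H^2$, with $B=5H^2$. The charging argument used only that $\beta$ is nonincreasing. So, with probability at least $1-\gamma$, \eqref{eq:master} holds with $\bar\beta$ and an extra term $6\lambda H^2K$. Comparison with an integral gives
\[
\sum_{i=1}^{M}\bar\beta(i/2)\le2cH\sqrt{m\iota}\int_0^M\Big(\frac1{\sqrt x}\wedge\frac{\sqrt{n_0}}{x}\Big)dx\le2cH\sqrt{m\iota n_0}\,\big(2+\log(1+M/n_0)\big).
\]
The $Z$ delay labels receive at most $2HK$ charges, so the average of $M_{z'}/n_0$ is at most $2H\ell$. By concavity of the logarithm, the double sum in \eqref{eq:master} is $O(H\sqrt{m\iota n_0}\,Z\ell)=O(H\sqrt{m\iota ZK\ell})$. Substituting $Z=mHSA/\kappa$ finishes the proof. \qed

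\section{Helper Concentration Inequalities}

\begin{lemma}[Hoeffding's and Bernstein's inequalities]\label{lem:conc}
Let $x_1,\dots,x_j$ be i.i.d.\ with variance $v$ and values in an interval of length $w$. For any $L>0$, each of the following holds with probability at least $1-e^{-L}$:
\[
\frac1j\sum_{i=1}^jx_i-\EE x_1\le w\sqrt{\frac{L}{2j}},
\qquad\qquad
\frac1j\sum_{i=1}^jx_i-\EE x_1\le\sqrt{\frac{2vL}{j}}+\frac{wL}{j}.
\]
\end{lemma}

See \citet[Chapter 2]{boucheron2013}. The proof of Theorem~\ref{thm:main} uses only the first inequality.

\end{document}
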